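# Block-Sparse Tensor Recovery up to the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many blocks of a tensor can be recovered by tensor generalized block orthogonal matching pursuit (T-GBOMP), which selects $s$ blocks per iteration. Let $m_t$ be the effective coherence and $k_t$ the shadow block sparsity of mode $t$. No decoder is guaranteed to succeed once $(2k_t-1)m_t\ge1$ in one mode. We show that, as the coherences tend to zero, T-GBOMP attains this limit in all $n$ modes simultaneously, provided that $s$ exceeds a constant and the dynamic range is below a superexponential bound. The exponent of that bound has optimal order. For $s=1$ we find a necessary and sufficient condition, whose threshold for $k_tm_t$ in the symmetric case is asymptotically $1-2^{-1/n}$ instead of $1/2$. For fixed $s$ and $n$, the reconstructible sparsity rises from the order $(\prod_t m_t)^{-2/3}$ stated by Lu et al. to the order $(\prod_t m_t)^{-1}$. The guarantees are stable under noise.

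## I. Introduction

A block-sparse tensor $\mathcal X$ with $n$ modes is often observed through one matrix per mode,

$$\mathcal Y=\mathcal X\times_1\mathbf D_1\times_2\cdots\times_n\mathbf D_n+\mathcal N, \tag{1}$$

where $\mathcal N$ is noise. Lu, Wang, Gao, Chen and Poor [1] proposed T-GBOMP for this model. It adds $s$ blocks per iteration and runs for at most $k$ iterations, where $k$ is the number of nonzero blocks. The case $s=1$ is called T-BOMP. For one mode and scalar blocks, it is generalized orthogonal matching pursuit (OMP) [2].

We ask how large $k$ may be when only the coherences of the matrices are known. For this introduction, let the blocks be orthonormal, and let $m_t$ be the largest spectral norm of the cross-Gram matrix of two blocks of $\mathbf D_t$. Put $m=\max_t m_t$ and $m_\times=\prod_t m_t$.

A Kronecker product is as coherent as its worst factor [3]. The classical theory [4], [5] therefore gives only $(2k-1)m<1$ for $s=1$. For $s\ge2$ and scalar blocks, the best coherence condition known to us is $k<1+(1/m-1)/s$ [6]. Restricted isometry conditions [7]–[9] are also limited by the worst factor.

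The main result of [1] is an exact recovery condition (ERC), together with the sparsity bound

$$k\,(1+Z/\sqrt s)<1+1/m_\times \tag{2}$$

[1, Theorems 1 and 2]. Here $Z\in[1,\sqrt k]$ depends on the residual. The version that can be checked in advance has $Z=\sqrt k$, and forces $k<s^{1/3}(1+1/m_\times)^{2/3}$. Its derivation bounds cross-Gram matrices by $m_\times$, which requires the indices involved to differ in every mode. It also assumes that the residual stays in the span of the true blocks. That assumption can fail for $s\ge2$, and then so can the conclusion (Remark 5).

Gains from several modes are known for other algorithms. For supports in a box of side $S$, the $N$-way block OMP of Caiafa and Cichocki [10] succeeds if $(Sm)^n<2-(1+(S-1)m)^n$. For small $m$ this allows $Sm$ up to about $0.366$ when $n=2$, and $O(1/n)$ in general. Decoders that undo one mode at a time [11], [12] inherit the one-mode thresholds in the noiseless case. Neither analysis covers an algorithm that selects individual blocks of the full tensor.

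Our contributions are the following.

1. We prove an ERC for T-GBOMP that allows wrong selections (**Theorem 1**). It rests on a dichotomy: an iteration either stays in a well-conditioned set, or it shrinks the largest missing block by a factor $O(sm)$.

2. We show that T-GBOMP with a large enough constant $s$ reaches $k_tm_t\approx1/2$ in every mode, for arbitrary supports with these shadows (**Theorem 2**, **Corollary 1**). Thus $k$ can be about $2^{-n}/m_\times$. When the support indices differ in every mode, it reaches $k\approx1/(2m_\times)$ for each fixed $s$ (**Theorem 3**). For $s\ge2$ both results assume a bound on the dynamic range. **Theorem 4** adds noise.

3. We show that $1/2$ is optimal for every decoder, and we determine the exact condition for $s=1$ (**Theorem 5**). We also show that a bound on the dynamic range is necessary, and that ours has the right order in the exponent (**Theorem 6**).

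Several ingredients come from earlier work. Condition (R1) below and Lemma 1 follow [4], [5]. Confinement of OMP to the Cartesian grid generated by the support appears, for certain continuous dictionaries, in [13]. Diagonal dominance of an inverse Gram matrix was used for homotopy methods in [14]. The weights in the proof of Lemma 2 adapt the Combes–Thomas method [15]. Counting iterations through the residual energy follows [8], [9], [16], and equiangular dictionaries are standard extremal examples [17], [18].

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a vector with blocks $\mathbf v_i$, put $\|\mathbf v\|_\infty=\max_i\|\mathbf v_i\|$. The all-ones vector and matrix are $\mathbf 1$ and $\mathbf J$.

A *row sum* of a block matrix is the sum of the norms of the blocks in one block row. Column sums are defined likewise. The largest row sum and the largest column sum are submultiplicative, and their geometric mean bounds the spectral norm [1, Lemma 2].

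### B. Block-Sparse Tensor Model and Useful Definitions

The matrix $\mathbf D_t$ has unit columns, grouped into $N_t$ blocks $\mathbf D_{t[i]}$ of $d_t$ columns. For $i\in\Omega=\prod_t\{1,\dots,N_t\}$, let

$$\mathbf A_i=\mathbf D_{n[i_n]}\otimes\cdots\otimes\mathbf D_{1[i_1]}.$$

Then (1) reads $\mathbf y=\sum_i\mathbf A_i\mathbf x_i+\mathbf e$. The support is $\Xi=\{i:\mathbf x_i\ne\mathbf0\}$, and $k=|\Xi|\ge1$.

For $B\subseteq\Omega$, the matrix $\mathbf A_B$ collects the blocks indexed by $B$, and $\mathbf G_B=\mathbf A_B^{\rm H}\mathbf A_B$. The projector onto the orthogonal complement of the range of $\mathbf A_B$ is $\mathbf P_B^\perp$. A *box* is a set $B_1\times\cdots\times B_n\subseteq\Omega$.

**Definition 1 (Coherences).** As in [5], let $d_t\mu_t$ bound $\|\mathbf D_{t[i]}^{\rm H}\mathbf D_{t[j]}\|$ for $i\ne j$. Let $\nu_t$ bound the absolute inner products of distinct columns within a block. Put

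$$\alpha_t=1-(d_t-1)\nu_t,\qquad \beta_t=1+(d_t-1)\nu_t,\qquad m_t=d_t\mu_t/\alpha_t .$$

We assume $\alpha_t>0$ and $m_t\le1$. We write $\alpha=\prod_t\alpha_t$, $\beta=\prod_t\beta_t$, $\chi=\beta/\alpha$, $m=\max_tm_t$ and $m_\times=\prod_tm_t$.

Orthonormal blocks have $\chi=1$. Geršgorin's theorem, applied in each mode, gives

$$\alpha\mathbf I\preceq\mathbf A_i^{\rm H}\mathbf A_i\preceq\beta\mathbf I,\qquad \|(\mathbf A_i^{\rm H}\mathbf A_i)^{-1}\mathbf A_i^{\rm H}\mathbf A_j\|\le w(i,j):=\prod_{t:\,i_t\ne j_t}m_t . \tag{3}$$

**Definition 2 (Shadows and dynamic range).** The tensor has shadow block sparsities at most $k_1,\dots,k_n$ if $\Xi$ lies in a box with $|B_t|\le k_t$. Its dynamic range is $\Gamma=x_{\max}/x_{\min}$, where $x_{\max}$ and $x_{\min}$ are the largest and smallest values of $\|\mathbf x_i\|$ on $\Xi$.

**Definition 3 (Regular sets).** A set $B\subseteq\Omega$ is $(\rho,\eta,h,g)$-*regular* if $\mathbf G_B$ is invertible and the following hold.

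- **(R1)** For $j\notin B$, the norms of the blocks of $\mathbf A_B^\dagger\mathbf A_j$ have sum at most $\rho$ and maximum at most $\eta$.
- **(R2)** The row sums of $\mathbf G_B^{-1}$ are at most $h$, and its off-diagonal blocks have norm at most $h\eta$.
- **(R3)** $\|\mathbf A_B^{\rm H}\mathbf P_\Lambda^\perp\mathbf A_B\mathbf v\|_\infty\le g\|\mathbf v\|_\infty$ whenever $\Lambda\subseteq B$ and $\mathbf v$ vanishes on $\Lambda$.

Since the columns have unit norm, $1\le\|\mathbf G_B^{-1}\|\le h$. Taking $\Lambda=\emptyset$ in (R3) shows that $gh\ge1$.

## III. Useful Lemmas and the Recovery Algorithm

### A. Some Useful Lemmas

**Lemma 1.** Suppose that $\sum_{i\in B\setminus\{j\}}w(i,j)$ is at most $\kappa<1$ for $j\in B$, and at most $\kappa'$ for $j\notin B$. Then $B$ is regular with

$$\rho=\frac{\kappa'}{1-\kappa},\qquad\eta=\frac m{1-\kappa},\qquad h=\frac1{\alpha(1-\kappa)},\qquad g=(1+\kappa)\beta .$$

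*Proof:* See Appendix A.

The Gram matrix of a large box need not be diagonally dominant, so Lemma 1 does not cover it. The difficult property is (R3), because $\Lambda$ has no product structure. Define

$$\Pi(K_1,\dots,K_n)=\prod_{t=1}^n\frac{1+m_t}{1-(K_t-2)m_t}.$$

**Lemma 2.** Let $B$ be a box with $|B_t|\le K_t$ and $(2K_t-1)m_t<1$ for all $t$. Then $B$ is regular with

$$\rho=\max_t\frac{K_tm_t}{1-(K_t-1)m_t}<1,\quad\eta=2m,\quad h=\frac{2^n}\alpha,\quad g=4(4n)^n\beta . \tag{4}$$

Moreover, $\|\mathbf A_B\|^2\le(3/2)^n\beta$. For $j\in B$, the norms of the blocks of $\mathbf A_{B\setminus\{j\}}^\dagger\mathbf A_j$ sum to at most $\Pi(K_1,\dots,K_n)-1$.

*Proof:* See Appendix B.

### B. T-GBOMP

Given $k$, $s\le|\Omega|$ and a tolerance $\epsilon\ge0$, start from $\Lambda=\emptyset$ and $\mathbf r=\mathbf y$. While $\|\mathbf r\|>\epsilon$, repeat two steps.

1. Choose a set $\Theta$ of $s$ indices with the largest values of $\|\mathbf A_i^{\rm H}\mathbf r\|$.
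2. Replace $\Lambda$ by $\Lambda\cup\Theta$, fit $\mathbf y$ by least squares on $\Lambda$, and set $\mathbf r=\mathbf P_\Lambda^\perp\mathbf y$.

The output $\hat{\mathcal X}$ keeps the $k$ largest blocks of the last fit. We say that T-GBOMP *recovers* $\mathcal X$ if it stops with $\hat{\mathcal X}=\mathcal X$ however ties are broken. In [1] the loop is also cut off after $k$ iterations. Recovery *within $k$ iterations* therefore means that the algorithm of [1] succeeds without modification.

## IV. Main Results

### A. Noiseless Recovery Conditions

In this subsection $\mathcal N=\mathbf 0$ and $\epsilon=0$. The integer $L\ge1$ is a free parameter of the analysis, and $b=(s-1)L$.

**Theorem 1 (ERC).** Suppose that each $W\subseteq\Omega$ with $|W|\le b$ is assigned a $(\rho,\eta,h,g)$-regular set $B(W)\supseteq\Xi\cup W$, where $\rho<1$ and $B(W)$ increases with $W$. Suppose that some $\theta$ satisfies

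$$\frac{4gh(s-1)\eta}{1-\rho}\le\theta\le\frac12,\qquad\Gamma\theta^L<1 . \tag{5}$$

Then T-GBOMP recovers $\mathcal X$, and all selected indices lie in one set $B(W)$.

*Proof:* See Appendix C.

Taking $B(W)$ to be a box gives our main result.

**Theorem 2.** Let $\mathcal X$ have shadow block sparsities at most $k_1,\dots,k_n$, and put $K_t=k_t+b$. Assume that

$$(2K_t-1)\,m_t<1\qquad(t=1,\dots,n). \tag{6}$$

With $\rho$ as in (4), put

$$\theta=\frac{32(8n)^n\chi(s-1)m}{1-\rho},\qquad s_*=60\cdot6^n\chi^2,$$

and assume that $\theta\le1/2$ and $\Gamma\theta^L<1$. Then T-GBOMP recovers $\mathcal X$ within $k(1+s_*/(2s))$ iterations. It does so within $k$ iterations if any one of the following holds:

- **(a)** $s\ge s_*$;
- **(b)** $sk\ge b+\prod_tK_t$;
- **(c)** $\Pi(K_1,\dots,K_n)<2$.

*Proof:* See Appendix D.

For $s=1$ we have $K_t=k_t$ and $\theta=0$, so the dynamic range is unrestricted.

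**Corollary 1.** Let $0<\delta<1$, $s\ge s_*$ and $0<sm\le\big(\delta/(64(8n)^n\chi)\big)^2$. Then T-GBOMP recovers, within $k$ iterations, every tensor with

$$k_tm_t\le\frac{1-\delta}2\quad\text{for all }t,\qquad\ln\Gamma\le\frac{\delta}{16\,sm}\ln\frac1{sm}. \tag{7}$$

*Proof:* See Appendix E.

*Remark 1.* Corollary 1 assumes nothing about the position of the support in its box, or about the indices the algorithm selects. Its threshold $1/2$ does not decrease with $n$, unlike that of [10]. For $n=1$, condition (c) follows from (6). Theorem 2 then raises the sparsity range of generalized OMP from about $1/(sm)$ [6] to about $1/(2m)$, for each fixed $s$ and under the stated bound on $\Gamma$.

Supports with large shadows are handled through the quantity

$$\kappa(\Xi)=\max_{j\in\Omega}\sum_{i\in\Xi\setminus\{j\}}w(i,j).$$

**Theorem 3.** Assume that $\kappa:=\kappa(\Xi)+bm<1/2$. Put $\theta=12\chi(s-1)m/(1-2\kappa)$, and assume that $\theta\le1/2$ and $\Gamma\theta^L<1$. Then T-GBOMP recovers $\mathcal X$ within $k$ iterations.

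*Proof:* See Appendix F.

*Remark 2.* For $s=1$ this is a cumulative coherence condition of the type in [4]. The new case is $s\ge2$. Suppose that the indices in $\Xi$ differ pairwise in every mode. At most $n$ of them share a coordinate with a given $j$, so $\kappa(\Xi)\le km_\times+nm$. Fix $s,n,\chi,\Gamma$ and $\delta>0$, and take $L=1$. For all small enough $m$, Theorem 3 then covers

$$k\le\frac{1-\delta}{2m_\times}.$$

The checkable form of (2) gives only $k=O(m_\times^{-2/3})$.

### B. Noisy Recovery Conditions

**Theorem 4.** Assume the hypotheses of Theorem 1. Let $\|\mathcal N\|_F\le\epsilon$, where $\epsilon$ is the tolerance of the algorithm, and let

$$x_{\min}>\frac{8h\sqrt\beta}{1-\rho}\,\epsilon . \tag{8}$$

Then T-GBOMP stops, $\hat{\mathcal X}$ has support $\Xi$, and $\|\hat{\mathcal X}-\mathcal X\|_F\le\sqrt h\,\epsilon$.

Under the hypotheses of Theorem 2 or 3, the same holds with the iteration bounds stated there, with $\rho$ and $h$ taken from (4) or from Lemma 1 with $\kappa'=\kappa$, respectively. For case (c) of Theorem 2, assume also that $x_{\min}>2h\sqrt\beta\,\epsilon/(2-\Pi)$.

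*Proof:* Appendices C, D and F are written for the noisy model.

*Remark 3.* Even as the coherences vanish, the condition of [1, Theorem 5] requires $x_{\min}>(1+s^{-1/2})\sqrt k\,\|\mathcal N\|_F$. Condition (8) has no factor $\sqrt k$.

## V. Optimality Results

In this section the measurements are noiseless.

**Theorem 5.** Fix $d_t,\mu_t,\nu_t$ and $k_t$. Consider all matrix sets obeying these coherence bounds, and all tensors with shadow block sparsities at most $k_1,\dots,k_n$.

1. If $(2k_t-1)m_t\ge1$ for some $t$, then for some matrix set two distinct tensors, with equal $k$ and with $\Gamma=1$, have the same measurements.

2. T-BOMP recovers every tensor within $k$ iterations, for every matrix set, if and only if

$$(2k_t-1)m_t<1\ \text{ for all }t\qquad\text{and}\qquad\prod_{t=1}^n\frac{1+m_t}{1-(k_t-2)m_t}<2 . \tag{9}$$

When (9) fails, there is a counterexample with $\Gamma\le3/2$.

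*Proof:* See Appendix G.

*Remark 4.* For equal $k_t$ and equal $m_t\to0$, the threshold for $k_tm_t$ in (9) tends to $1-2^{-1/n}$. This is about $0.293$ for $n=2$ and $0.206$ for $n=3$. Corollary 1 gives $1/2$, so multiple selection strictly enlarges the recoverable region for every $n\ge2$.

The constant $1/2$ in Remark 2 is also optimal for $n=2$. Let $p\equiv1\pmod 4$ be prime and $m=p^{-1/2}$. Paley's conference matrix $\mathbf C$ of order $p+1$ is symmetric, has zero diagonal and entries $\pm1$ elsewhere, and satisfies $\mathbf C^2=p\mathbf I$. Give the two modes the Gram matrices $\mathbf I\pm m\mathbf C$. The atoms indexed by $(i,i)$ then have Gram matrix $(1+m^2)\mathbf I-m^2\mathbf J$, which annihilates $\mathbf 1$. Splitting them into halves gives two tensors with $k=(1+1/m_\times)/2$ and equal measurements.

**Theorem 6.** Let $s\ge2$, $\ell\ge1$ and $1\le p\le(s+1)/3$ be integers. For every $n$, there is an instance with scalar blocks and

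$$m=\frac1{s\ell},\qquad k=p\ell+1,\qquad\Gamma=\Big(\frac{s\ell+1}p\Big)^{\ell},$$

on which T-GBOMP stops with zero residual and a wrong output, however ties are broken.

*Proof:* See Appendix H.

For $s\ge4$, $\ell\ge2$ and $p=\lfloor s/4\rfloor$, this instance has $km\le3/8$ and $\ln\Gamma\le\frac1{sm}\ln\frac{16}{sm}$. For $\delta\le1/4$, the bound on $\ln\Gamma$ in (7) is therefore optimal up to a factor depending only on $\delta$.

*Remark 5.* Take $n=1$, $s=3$, $\ell=2$ and $p=1$, so that $k=3$ and $m=1/6$. Then (2) holds even with $Z=\sqrt k$, since $6<7$. The ERC of [1] is $Zs^{-1/2}\|\mathbf A_\Xi^\dagger\mathbf A_\Psi\|<1$, where $\Psi$ consists of $s$ wrong indices. It also holds, because this $3\times3$ matrix has all entries $-1/4$. Yet T-GBOMP fails. Thus [1, Theorem 1] needs a further hypothesis when several blocks are selected.

## VI. Conclusions

With a large enough constant selection parameter, T-GBOMP asymptotically attains the worst-case identifiability limit in all modes at once. For T-BOMP, the exact condition is (9).

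The results for $s=1$ are non-asymptotic. For $s\ge2$, the constants in Theorem 2 are large and have not been optimized, so that theorem locates a threshold and is not a practical design rule. We do not know whether $s\ge s_*$ in Corollary 1 can be replaced by $s\ge2$.

## Appendix

### A. Proof of Lemma 1

Write $\mathbf G_B=\boldsymbol\Delta(\mathbf I+\mathbf E)$, where $\boldsymbol\Delta$ is the block diagonal part. By (3), the blocks of $\mathbf E$ have norm at most $m$, and its row and column sums are at most $\kappa$. By the Neumann series, $\mathbf S=(\mathbf I+\mathbf E)^{-1}$ has row and column sums at most $1/(1-\kappa)$.

For $j\notin B$, the blocks of $\boldsymbol\Delta^{-1}\mathbf A_B^{\rm H}\mathbf A_j$ have norms with sum at most $\kappa'$ and maximum at most $m$. Multiplying by $\mathbf S$ gives (R1).

Since $\mathbf S=\mathbf I-\mathbf S\mathbf E$, the off-diagonal blocks of $\mathbf S$ have norm at most $m/(1-\kappa)$. Now (R2) follows from $\mathbf G_B^{-1}=\mathbf S\boldsymbol\Delta^{-1}$.

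For (R3), write $\mathbf P_\Lambda^\perp\mathbf A_B\mathbf v=\mathbf A_B\mathbf z$, where $\mathbf z=\mathbf v$ outside $\Lambda$. For $i\in\Lambda$ we have $(\mathbf G_B\mathbf z)_i=\mathbf0$, so $\|\mathbf z_i\|\le\kappa\|\mathbf z\|_\infty$. Hence $\|\mathbf z\|_\infty=\|\mathbf v\|_\infty$, and $\|\mathbf G_B\mathbf z\|_\infty\le\beta(1+\kappa)\|\mathbf v\|_\infty$. ∎

### B. Proof of Lemma 2

*a) Properties (R1) and (R2).* Apply Lemma 1 to mode $t$ alone, with $\kappa=(K_t-1)m_t<1/2$ and $\kappa'=K_tm_t$. Its first three constants are at most $\rho$, $2m$ and $2/\alpha_t$.

Up to the order of its columns, $\mathbf A_B$ is the Kronecker product of the submatrices $\mathbf D_{t,B_t}$. So the blocks of $\mathbf A_B^\dagger\mathbf A_j$ and of $\mathbf H=\mathbf G_B^{-1}$ are Kronecker products of their one-mode counterparts. Their norms, and the sums of their norms, multiply over the modes.

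If $j_t\in B_t$, then $\mathbf D_{t,B_t}^\dagger\mathbf D_{t[j_t]}$ has one identity block and is zero elsewhere. Otherwise, its block norms have sum at most $\rho<1$ and maximum at most $2m$. For $j\notin B$ the second case occurs at least once, which gives (R1). An off-diagonal block of $\mathbf H$ has an off-diagonal factor in at least one mode, which gives (R2).

*b) Indices inside the box.* For $j\in B$, the identity $\mathbf G_B\mathbf H=\mathbf I$ shows that the blocks of $\mathbf A_{B\setminus\{j\}}^\dagger\mathbf A_j$ are $-\mathbf H_{ij}\mathbf H_{jj}^{-1}$, $i\ne j$. The sum $\sum_{i\in B}\|\mathbf H_{ij}\mathbf H_{jj}^{-1}\|$ factors over the modes. Use the same identity in mode $t$, and apply Lemma 1 to $B_t\setminus\{j_t\}$ if this set is nonempty. The $t$th factor is then at most

$$1+\frac{(K_t-1)m_t}{1-(K_t-2)m_t}=\frac{1+m_t}{1-(K_t-2)m_t}.$$

Removing the term $i=j$ leaves at most $\Pi-1$.

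*c) Property (R3).* Replace each $\mathbf D_{t[i]}$ by $\mathbf D_{t[i]}(\mathbf D_{t[i]}^{\rm H}\mathbf D_{t[i]})^{-1/2}$. The projectors are unchanged, and undoing the replacement costs at most a factor $\beta$ in (R3) and in $\|\mathbf A_B\|^2$.

The Gram matrix $\mathbf G_t$ of $B_t$ now has identity diagonal blocks and off-diagonal blocks of norm at most $m_t$. Hence $\frac12\mathbf I\preceq\mathbf G_t\preceq\frac32\mathbf I$. With $\mathbf G=\bigotimes_t\mathbf G_t$ we get $\|\mathbf G\|\le(3/2)^n$, which proves the bound on $\|\mathbf A_B\|^2$.

Fix $j\in B$ and put $\delta_t=\min\{1,3n/\sqrt{K_t}\}$. Let $\mathbf V_t$ be block diagonal, with block $\mathbf I$ at $j_t$ and $\delta_t\mathbf I$ elsewhere. Listing $j_t$ first, we have

$$\mathbf V_t\mathbf G_t\mathbf V_t^{-1}-\mathbf G_t=\begin{pmatrix}\mathbf 0&(\delta_t^{-1}-1)\mathbf U^{\rm H}\\(\delta_t-1)\mathbf U&\mathbf 0\end{pmatrix},\qquad\|\mathbf U\|\le\sqrt{K_t-1}\,m_t .$$

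This matrix has norm at most $\sqrt{K_t(K_t-1)}\,m_t/(3n)<1/(6n)$. Therefore

$$\mathbf V_t\mathbf G_t\mathbf V_t^{-1}=\mathbf G_t^{1/2}(\mathbf I+\mathbf F_t)\mathbf G_t^{1/2},\qquad\|\mathbf F_t\|\le\frac1{3n}.$$

Put $\mathbf V=\bigotimes_t\mathbf V_t$ and $\mathbf T=\bigotimes_t(\mathbf I+\mathbf F_t)$. Then

$$\mathbf V\mathbf G\mathbf V^{-1}=\mathbf G^{1/2}\mathbf T\mathbf G^{1/2},\qquad\|\mathbf T-\mathbf I\|\le e^{1/3}-1<\tfrac25 .$$

Write $\mathbf P_\Lambda^\perp\mathbf A_B\mathbf v=\mathbf A_B\mathbf z$ and $\mathbf c=\mathbf G\mathbf z$. Put $\mathbf p=\mathbf G^{1/2}\mathbf V\mathbf z$ and $\mathbf q=\mathbf G^{1/2}\mathbf V\mathbf v$, so that $\mathbf V\mathbf c=\mathbf G^{1/2}\mathbf T\mathbf p$. The vector $\mathbf z-\mathbf v$ is supported on $\Lambda$, while $\mathbf c$ vanishes there. Since $\mathbf V$ is diagonal,

$$0=\langle\mathbf V(\mathbf z-\mathbf v),\mathbf V\mathbf c\rangle=\langle\mathbf p-\mathbf q,\mathbf T\mathbf p\rangle .$$

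Hence $\frac35\|\mathbf p\|^2\le\frac75\|\mathbf p\|\|\mathbf q\|$, so $\|\mathbf p\|\le\frac73\|\mathbf q\|$.

The $j$th block row of $\mathbf G^{1/2}$ has norm one, and $\mathbf c_j=(\mathbf V\mathbf c)_j$. Thus $\|\mathbf c_j\|\le\frac75\|\mathbf p\|\le4\|\mathbf q\|$. Finally,

$$\|\mathbf q\|^2\le\Big(\frac32\Big)^n\|\mathbf v\|_\infty^2\prod_t\big(1+(K_t-1)\delta_t^2\big)\le\Big(\frac32(1+9n^2)\Big)^n\|\mathbf v\|_\infty^2\le(4n)^{2n}\|\mathbf v\|_\infty^2 .$$

As $j$ was arbitrary, (R3) follows. ∎

### C. Proof of Theorem 1

We allow noise and assume (8). Theorem 1 is the case $\epsilon=0$. Put $\sigma=\sqrt\beta\,\epsilon$. By (5) and $gh\ge1$, we have $(s-1)\eta\le1$.

We maintain a set $W$, initially empty, with $W\subseteq\Lambda\subseteq B(W)$ and $|W|\le b$. At the start of an iteration, put

$$B=B(W),\quad\mathbf c_i=\mathbf A_i^{\rm H}\mathbf r,\quad\bar c=\max_{i\in B}\|\mathbf c_i\|,\quad a=\max_{i\in\Xi\setminus\Lambda}\|\mathbf x_i\|,$$

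with $a=0$ if $\Xi\subseteq\Lambda$. Suppose that $a>0$, so that $a\ge x_{\min}$.

*a) Basic identities.* We have $\mathbf r=\mathbf A_B\mathbf z+\mathbf e$, where $\mathbf z_i=\mathbf x_i$ for $i\notin\Lambda$. Consequently,

$$\mathbf z=\mathbf G_B^{-1}(\mathbf c_B-\mathbf A_B^{\rm H}\mathbf e), \tag{10}$$

$$\mathbf c_j=(\mathbf A_B^\dagger\mathbf A_j)^{\rm H}\mathbf c_B+\mathbf A_j^{\rm H}\mathbf P_B^\perp\mathbf e\qquad(j\notin B). \tag{11}$$

Apply (R2) to (10), and apply (R3) to $\mathbf r=\mathbf P_\Lambda^\perp(\mathbf A_{\Xi\setminus\Lambda}\mathbf x_{\Xi\setminus\Lambda}+\mathbf e)$. This gives

$$a/h-\sigma\le\bar c\le ga+\sigma . \tag{12}$$

By (8), $\bar c>\sigma/(1-\rho)$. So $\|\mathbf r\|\ge\bar c/\sqrt\beta>\epsilon$, and the algorithm does not stop.

By (11) and (R1), $\|\mathbf c_j\|\le\rho\bar c+\sigma<\bar c$ for $j\notin B$. The correlations vanish on $\Lambda$. Hence $\Theta$ contains an index of $B\setminus\Lambda$ with correlation $\bar c$, which we call the *leading index*.

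*b) The dichotomy.* Let $a'$ be the value of $a$ after the iteration, and put

$$\tau=\min_{i\in\Theta}\|\mathbf c_i\|,\qquad u=(s-1)\eta\bar c+\sigma .$$

At most $s-1$ indices have correlation above $\tau$, and all of them lie in $\Theta$. Treating these indices separately in (11) and (10) gives

$$\|\mathbf c_j\|\le\rho\tau+u\quad(j\notin B),\qquad a'\le h(\tau+u). \tag{13}$$

In the second bound, the rows of (10) that are used have indices outside $\Lambda\cup\Theta$. The large correlations therefore meet only off-diagonal blocks of $\mathbf G_B^{-1}$.

Call the iteration *flat* if $(1-\rho)\tau>u$. Then $\tau>0$, and (13) gives

$$\Theta\subseteq B\setminus\Lambda,\qquad a'\le2h\tau . \tag{14}$$

In this case we leave $W$ unchanged.

Otherwise call the iteration *steep*. By (12), $u\le(s-1)\eta ga+2\sigma$. Then (13), (5) and (8) give

$$a'\le\frac{2hu}{1-\rho}\le\frac{\theta a}2+\frac{x_{\min}}2 .$$

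Since $a'=0$ or $a'\ge x_{\min}$, it follows that $a'\le\theta a$. We add the at most $s-1$ elements of $\Theta\setminus B$ to $W$. By monotonicity, the new $B(W)$ contains $\Lambda\cup\Theta$.

*c) Termination.* The quantity $a$ never increases. After $L$ steep iterations, $a\le\theta^Lx_{\max}<x_{\min}$, so $a=0$. Thus at most $L$ iterations are steep, and $|W|\le b$ is maintained.

Every iteration adds a new index, so eventually $\Xi\subseteq\Lambda$. Then $\|\mathbf r\|=\|\mathbf P_\Lambda^\perp\mathbf e\|\le\epsilon$, and the algorithm stops. Since $\Lambda\subseteq B(W)$, the last fit is unique. Its error is $\|\mathbf A_\Lambda^\dagger\mathbf e\|\le\sqrt h\,\epsilon<x_{\min}/8$. Its $k$ largest blocks are therefore those in $\Xi$, and discarding the others does not increase the error. ∎

### D. Proof of Theorem 2

Let $B(W)$ be the smallest box containing $\Xi\cup W$. Its sides are at most $K_t$. By Lemma 2, Appendix C applies with the stated $\theta$. It remains to count the iterations.

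*Case (a) and the general bound.* Put $\lambda=(3/2)^n\beta$. Since $\theta\le1/2$, we have $(s-1)m\le1/16$. By (3),

$$\|\mathbf A_\Theta\|^2\le\beta(1+(s-1)m)\le\tfrac{17}{16}\beta .$$

The new residual has norm at most $\|\mathbf P_\Theta^\perp\mathbf r\|$. So an iteration lowers $\|\mathbf r\|^2$ by at least

$$\frac{\|\mathbf A_\Theta^{\rm H}\mathbf r\|^2}{\|\mathbf A_\Theta\|^2}\ge\frac{16s\tau^2}{17\beta}. \tag{15}$$

While $a>0$, Lemma 2 and $\epsilon\le x_{\min}/8$ give

$$\|\mathbf r\|\le\sqrt\lambda\,\|\mathbf x_{\Xi\setminus\Lambda}\|+\epsilon\le\tfrac98\sqrt\lambda\,\|\mathbf x_{\Xi\setminus\Lambda}\| . \tag{16}$$

For $q\in\mathbb Z$, let $f_q$ be the number of blocks of $\mathbf x$ with norm in $I_q=(2^{-q-1},2^{-q}]$. Let $T_q$ be the number of iterations that start with $a\in I_q$. These iterations are consecutive, and $T_q=0$ if $f_q=0$.

All of them except the last end with $a'\in I_q$. Then $a'>a/2\ge\theta a$, so they are flat, and (14) gives $\tau\ge2^{-q}/(4h)$. By (15), each lowers $\|\mathbf r\|^2$ by at least $s4^{-q}/(17h^2\beta)$. By (16), the first starts with $\|\mathbf r\|^2\le\frac{81}{64}\lambda\sum_{p\ge q}f_p4^{-p}$. Since $h^2\beta\lambda=6^n\chi^2$ and $17\cdot\frac{81}{64}<\frac38\cdot60$, we obtain

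$$T_q\le1+\Big\lfloor\frac{3s_*}{8s}\sum_{p\ge q}f_p4^{q-p}\Big\rfloor . \tag{17}$$

Summing over the at most $k$ values of $q$ with $f_q>0$ gives $\sum_qT_q\le k+s_*k/(2s)$.

Now let $s\ge s_*$. Put $f_p'=\max\{f_p-1,0\}$ and $y_q=\frac38\sum_{p\ge q}f'_p4^{q-p}$. Then (17) gives

$$T_q\le1+\lfloor\tfrac12+y_q\rfloor\le1+2y_q .$$

Since $\sum_{q\in\mathbb Z}2y_q=\sum_pf_p'$, we conclude that

$$\sum_qT_q\le|\{q:f_q>0\}|+\sum_pf_p'=k .$$

*Case (b).* A flat iteration adds $s$ indices, and a steep one adds at least one. After $l$ iterations, $sl-b\le|\Lambda|\le\prod_tK_t$. Hence $l\le k$.

*Case (c).* Let $j\in B\setminus(\Xi\cup\Lambda)$. Then $\mathbf z_j=\mathbf0$, so (11) holds with $B\setminus\{j\}$ in place of $B$. Lemma 2 gives $\|\mathbf c_j\|\le(\Pi-1)\bar c+\sigma$. By (12) and the last hypothesis of Theorem 4, which is automatic when $\epsilon=0$, we have $\bar c>\sigma/(2-\Pi)$. Thus $\|\mathbf c_j\|<\bar c$. Every leading index therefore lies in $\Xi\setminus\Lambda$, and $k$ iterations suffice. ∎

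### E. Proof of Corollary 1

Take $L=\lfloor\delta/(4sm)\rfloor$. Since $\delta/(4sm)\ge1$, we have $L>\delta/(8sm)$. Also $K_tm_t\le\frac12-\frac\delta4$. So (6) holds, and $\rho\le(2-\delta)/(2+\delta)\le1-\delta/2$. Therefore

$$\theta\le64(8n)^n\chi\,sm/\delta\le\sqrt{sm}\le\tfrac12 .$$

By (7), $\ln\Gamma<\frac L2\ln\frac1{sm}$, so $\Gamma\theta^L<1$. Theorem 2(a) applies. ∎

### F. Proof of Theorem 3

Take $B(W)=\Xi\cup W$. Lemma 1 applies with $\kappa'=\kappa$. It gives $\rho<1$ and

$$\frac{4gh(s-1)\eta}{1-\rho}=\frac{4(1+\kappa)}{1-\kappa}\cdot\frac{\chi(s-1)m}{1-2\kappa}\le\theta .$$

So Appendix C applies. Since $W\subseteq\Lambda$, every leading index lies in $B(W)\setminus\Lambda=\Xi\setminus\Lambda$. Hence $k$ iterations suffice. ∎

### G. Proof of Theorem 5

Sufficiency of (9) is Theorem 2(c) with $s=1$.

*a) Reduction to scalars.* Let $\mathbf C_t$ be positive semidefinite, with unit diagonal and off-diagonal entries of modulus at most $m_t$. Put $\mathbf u_t=\mathbf1/\sqrt{d_t}$, and choose $\mathbf D_t$ with the positive semidefinite Gram matrix

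$$(1+\nu_t)\,\mathbf I\otimes(\mathbf I-\mathbf u_t\mathbf u_t^{\rm H})+\alpha_t\,\mathbf C_t\otimes\mathbf u_t\mathbf u_t^{\rm H}.$$

Its diagonal blocks are $(1+\nu_t)\mathbf I-\nu_t\mathbf J$, and its other blocks have norm at most $d_t\mu_t$. So $\mathbf D_t$ obeys the coherence bounds.

Put $\mathbf C=\bigotimes_t\mathbf C_t$ and $\mathbf u=\bigotimes_t\mathbf u_t$. If $\mathbf x_i=\xi_i\mathbf u$ for scalars $\xi_i$, then $\mathbf A_j^{\rm H}\mathbf y=\alpha(\mathbf C\boldsymbol\xi)_j\mathbf u$.

*b) Part 1.* In the offending mode, let $\mathbf C_t$ have order $2k_t$ and off-diagonal entries $-1/(2k_t-1)$. Then $\mathbf C_t\mathbf 1=\mathbf 0$. Use identity matrices in the other modes. On one mode-$t$ fiber, set $\xi_i=1$ on the first $k_t$ positions for one tensor, and $\xi_i=-1$ on the last $k_t$ positions for the other. Their difference is annihilated by $\mathbf C$, so their measurements agree.

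*c) Part 2.* By part 1, we may assume that the first condition in (9) holds and that $\Pi=\Pi(k_1,\dots,k_n)\ge2$. Take $\mathbf C_t=(1+m_t)\mathbf I-m_t\mathbf J$ of order $k_t$. It is positive definite, and

$$\mathbf C_t^{-1}=\frac1{1+m_t}\Big(\mathbf I+\frac{m_t}{1-(k_t-1)m_t}\mathbf J\Big).$$

So $\mathbf H=\mathbf C^{-1}$ has a constant diagonal $H_0$, and

$$\frac{H_{ij}}{H_0}=\prod_{t:\,i_t\ne j_t}\frac{m_t}{1-(k_t-2)m_t},\qquad\mathbf H\mathbf1=H_0\Pi\,\mathbf1 .$$

Each factor in this product is less than $1/(k_t+1)\le1/3$.

Fix $j$, let $\mathbf 1_j$ be its coordinate vector, and put $\boldsymbol\xi=\mathbf H(\mathbf1-\Pi\mathbf 1_j)$. Then $\xi_i=\Pi(H_0-H_{ij})$. The support consists of all indices except $j$, and $\Gamma\le3/2$.

The initial correlations have norm $\alpha$ on the support and $\alpha(\Pi-1)\ge\alpha$ at $j$. So T-BOMP may select $j$ first, and must do so if $\Pi>2$. It then cannot cover the support in $k$ iterations. ∎

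### H. Proof of Theorem 6

It suffices to treat $n=1$. For larger $n$, use identity matrices in the other modes and place the signal on one fiber. All correlations outside that fiber vanish.

Let $q=s\ell+1$ and $m=1/(q-1)$. Take the $q$ unit vectors of a regular simplex in $\mathbb R^{q-1}$, with Gram matrix $(1+m)\mathbf I-m\mathbf J$. Put $\gamma=p/q\le1/3$. Let $\mathbf x$ have $p$ entries equal to $\gamma^i$ for each $i=0,\dots,\ell-1$, one entry equal to $\gamma^\ell$, and $(s-p)\ell$ zeros.

The correlations sum to zero and vanish on the selected set. At an unselected index $j$, the correlation equals $(1+m)x_j$ minus a constant independent of $j$. It is therefore $(1+m)(x_j-\bar x)$, where $\bar x$ is the mean of $\mathbf x$ over the unselected indices.

We claim that, for $0\le i<\ell$, iteration $i+1$ selects the $p$ entries equal to $\gamma^i$ and $s-p$ zeros. Assume this for the earlier iterations. The number of unselected indices lies between $s+1$ and $q$. The sum of their entries lies strictly between $p\gamma^i$ and $\frac32p\gamma^i$. Hence

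$$\gamma^{i+1}<\bar x<\gamma^i/2 .$$

So $|x_j-\bar x|$ exceeds $\bar x$ on the entries $\gamma^i$, equals $\bar x$ on the zeros, and is less than $\bar x$ on the smaller positive entries. At least $s-p$ zeros remain, and the claim follows.

After $\ell$ iterations, the selected vectors form a basis of $\mathbb R^{q-1}$, so the residual is zero. The entry $\gamma^\ell$ has not been selected, so the output is wrong. ∎
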